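# A Short Proof of the Consistency of Restricted Maximum Likelihood Estimators in High-Dimensional Kernel Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Lu used random matrix theory to study the consistency of restricted maximum likelihood (REML) estimators for weighted product, inner-product and Euclidean distance kernels. We give an elementary proof that needs no limiting spectral distribution, no bound on extreme eigenvalues and no operator-norm approximation. It rests on two observations. First, the ratio of true to fitted variance is monotone in the eigenvalue, so partial sums control the score on the whole parameter space. Second, projecting away some genotype columns shows that the spectrum cannot collapse to a point. The proof uses four moments, treats both variance components at once, and covers every root of the REML equations. The only kernels of Shen and Lu that we exclude are degenerate ones, for which we prove that no consistent estimator exists.

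**Keywords:** variance components; restricted maximum likelihood; kernel matrix; heritability

**MSC:** 62F12

## 1. Introduction

The heritability of a trait measures how much of its variance is genetic. Since most single-nucleotide polymorphisms (SNPs) have effects too small to detect individually, heritability is usually estimated by pooling them into one random effect [1]. Taking a kernel matrix as the covariance of this effect allows nonlinear dependence on the genotypes [2]. The estimation problem then has two variance components, and REML is the standard method for it.

Jiang [3,4] developed the general asymptotic theory of REML and showed that a maximizer over the full parameter space can be inconsistent in unbalanced designs. For the linear kernel in high dimensions, Jiang et al. [5] obtained a consistent root of the REML equations, and Bonnet et al. [6] treated the maximizer over a compact range of variance ratios. Both used the Marchenko–Pastur law. Dicker and Erdogdu [7] proved finite-sample bounds by chaining the Hanson–Wright inequality. Their results, like the recent ones of Wang and Lin [8], show that the spread of the eigenvalues identifies the two components, but both require control of the extreme eigenvalues.

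The closest work is that of Shen and Lu [9]. Given an $n\times p$ genotype matrix $G$, their model is

$$
y=X\beta+a+\epsilon,\qquad a\sim\mathcal N_n(0,\sigma_{a0}^2K),\qquad \epsilon\sim\mathcal N_n(0,\sigma_{\epsilon0}^2I),\tag{1}
$$

where $a$ and $\epsilon$ are independent and $K$ is a positive semi-definite kernel matrix computed from $G$. Their main result (Theorems 5–7 and Corollary 2) is that REML estimates $\gamma_0=\sigma_{a0}^2/\sigma_{\epsilon0}^2$ and $\sigma_{\epsilon0}^2$ consistently for three classes of kernels when $n/p\to\tau\in(0,1)$. The proof uses a generalized Marchenko–Pastur theorem, the limits of the extreme eigenvalues, El Karoui's operator-norm approximations [10] and the Hanson–Wright inequality.

Here we prove the result without these tools. We linearize nonlinear kernels as in [10], but measure the error in Frobenius norm, an idea we take from Do and Vu [11]. The short estimate this requires is proved below.

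Section 2 sets up the likelihood and states the theorems. Section 3 applies them to standard kernels and shows that our nondegeneracy condition is necessary. Section 4 compares the proof with earlier ones, and Appendix A contains all proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the vector of ones. The columns of $G$ are $g_1,\dots,g_p$ and its rows are $G_{1\cdot},\dots,G_{n\cdot}$. The relation $n\asymp p$ means that $n/p$ is bounded away from $0$ and $\infty$.

## 2. Materials and Methods

We make the following assumptions throughout.

1. The entries of $G$ are i.i.d. with mean $0$, variance $1$ and fourth moment $\mu<\infty$.
2. The matrix $X$ is nonrandom of rank $q$, and $m:=n-q\asymp n\asymp p$.
3. The true parameter $\theta_0=(\sigma_{a0}^2,\sigma_{\epsilon0}^2)$ is a fixed point of $\Theta=[0,\infty)\times(0,\infty)$.

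### 2.1. The REML Equations in Spectral Form

Choose $A\in\mathbb R^{n\times m}$ with $A^TX=0$ and $A^TA=I$. Let $0\le\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $B=A^TKA$, and let $z_i$ be the coordinates of $A^Ty$ in a corresponding orthonormal eigenbasis. For $\theta=(\sigma_a^2,\sigma_\epsilon^2)$, put $v_\theta(\lambda)=\sigma_\epsilon^2+\sigma_a^2\lambda$. Up to a constant, the restricted log-likelihood is

$$
\ell(\theta)=-\frac12\sum_{i=1}^m\left\{\log v_\theta(\lambda_i)+\frac{z_i^2}{v_\theta(\lambda_i)}\right\}.
$$

It is defined on $\Omega=\{\theta\in\mathbb R^2:v_\theta(\lambda_i)>0\text{ for all }i\}$, which contains $\Theta$. In the coordinates $\gamma=\sigma_a^2/\sigma_\epsilon^2$ and $\sigma_\epsilon^2$, the equations $\nabla\ell=0$ are the REML equations of [9, Equation (8)].

We say that **REML is consistent** if, for each $\rho>0$, the following hold with probability tending to one:

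- $\ell$ attains its maximum on $\Theta$;
- every maximizer on $\Theta$ and every stationary point in $\Omega$ lies within distance $\rho$ of $\theta_0$.

This gives $\hat\gamma\xrightarrow{p}\gamma_0$ and $\hat\sigma_\epsilon^2\xrightarrow{p}\sigma_{\epsilon0}^2$, whichever maximizer or root is used. If $\gamma_0>0$, it also gives the existence of a root, since a maximizer near $\theta_0$ is interior.

Define

$$
x_i=\frac{z_i^2}{v_{\theta_0}(\lambda_i)},\qquad d_\theta(\lambda)=\frac{v_{\theta_0}(\lambda)}{v_\theta(\lambda)}-1,\qquad d_i=d_\theta(\lambda_i).
$$

Given $G$, the $x_i$ are i.i.d. $\chi_1^2$ variables. Since $v_\theta$ is linear in $\theta$, the derivative of $\ell$ toward the true parameter satisfies

$$
2(\theta_0-\theta)^T\nabla\ell(\theta)=\sum_{i=1}^m d_i\left\{\frac{z_i^2}{v_\theta(\lambda_i)}-1\right\}=\sum_{i=1}^m\{d_i^2x_i+d_i(x_i-1)\}.\tag{2}
$$

We will show that (2) is positive for all $\theta$ outside a small ball around $\theta_0$.

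### 2.2. A Review of Elementary Tools

Besides Markov's inequality and the strong law of large numbers, we use two textbook facts.

- *Kolmogorov's inequality.* If $S_k$ are the partial sums of independent centered variables, then $\mathbb P(\max_{k\le m}|S_k|\ge t)\le\operatorname{Var}(S_m)/t^2$.
- *The rank inequality.* Adding a symmetric matrix $R$ to a symmetric matrix changes the number of eigenvalues in any half-line by at most $\operatorname{rank}R$. This follows from the min–max principle, since the two quadratic forms agree on $\ker R$.

For a nonrandom $W=\operatorname{diag}(w_1,\dots,w_p)$ with $|w_k|\le1$, define

$$
H_W=\frac1p\sum_{k=1}^pw_k(g_kg_k^T-I),\qquad D=H_I=\frac1pGG^T-I.
$$

Each entry of $H_W$ is an average of $p$ independent centered terms. Expanding the powers gives

$$
\mathbb E(H_W)_{ij}^2\le\frac{\mu}{p},\qquad \mathbb ED_{ij}^4\le\frac{3\mu^2}{p^2}\quad(i\ne j),\qquad \mathbb E\|g_k\|^4\le\mu n^2.\tag{3}
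$$

In particular, $\|H_W\|_F^2=O_p(n)$.

The first lemma bounds the right side of (2) for all parameters at once.

**Lemma 1.** *Let $x_1,\dots,x_m$ be i.i.d. $\chi_1^2$. There is a random variable $Z_m=O_p(\sqrt m)$, depending only on the $x_i$, such that every monotone real sequence $d_1,\dots,d_m$ satisfies*

$$
\sum_{i=1}^m\{d_i^2x_i+d_i(x_i-1)\}\ge\sum_{i=1}^m\min(d_i^2,1)-Z_m.
$$

The second lemma handles Taylor remainders. Call a random $n\times n$ matrix **negligible** if it equals $R+E$ with $R$ and $E$ symmetric, $\operatorname{rank}R=o_p(n)$ and $\|E\|_F^2=o_p(n)$. Call an index $i$ **good** if $\max_j|D_{ij}|\le n^{-1/8}$, and **bad** otherwise.

**Lemma 2.** *A symmetric random matrix $F$ is negligible if, for some nonrandom $\eta_n\to0$ and all good $i,j$,*

$$
|F_{ij}|\le\eta_n\left(|D_{ij}|+|D_{ii}|+|D_{jj}|+\mathbb I\{i=j\}\right).
$$

### 2.3. Consistency of the REML Estimators

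All three classes of kernels are handled by the same two propositions. The first says that two separated groups of eigenvalues suffice, whatever the rest of the spectrum looks like. The second produces these groups.

**Proposition 1.** *Let $c>0$ be fixed, let $\alpha_n$ be bounded and nonrandom, and put*

$$
N=\min\big(\#\{i:\lambda_i\le\alpha_n-c\},\ \#\{i:\lambda_i\ge\alpha_n+c\}\big).
$$

*If $N/\sqrt m\to\infty$ in probability, then REML is consistent.*

**Proposition 2.** *Let $b\ne0$ and $\delta>0$ be fixed, let $\delta\le|w_k|\le1$ for all $k$, and let $\alpha_n$ be bounded and nonrandom. If $K-\alpha_nI-bH_W$ is negligible, then $n/N=O_p(1)$ for some $c>0$. Hence REML is consistent.*

#### 2.3.1. Weighted Product Kernel

The next two statements contain Theorem 5 and Corollary 2 of [9].

**Theorem 1.** *Let $K=p^{-1}GWG^T$, where $\delta\le|w_k|\le1$ for a fixed $\delta>0$. Then REML is consistent.*

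**Corollary 1.** *Theorem 1 remains true if each column $g_k$ is replaced by $(g_k-\bar g_k\mathbf 1)/s_k$, where $\bar g_k$ is its sample mean and $s_k^2=\|g_k-\bar g_k\mathbf 1\|^2/(n-1)$. A column with $s_k=0$ is replaced by zero.*

#### 2.3.2. Inner-Product Kernel Matrices

**Theorem 2.** *Let $K_{ij}=f(p^{-1}\langle G_{i\cdot},G_{j\cdot}\rangle)$, where $f$ is continuous at $1$ and differentiable at $0$, with $f'(0)\ne0$. Then REML is consistent.*

Theorem 6 of [9] assumes more smoothness and more than four moments, but omits the condition $f'(0)\neq0$. Proposition 3 below shows that its conclusion fails for every $f$ it admits with $f'(0)=0$.

#### 2.3.3. Euclidean Distance Kernel Matrices

**Theorem 3.** *Let $K_{ij}=f(p^{-1}\|G_{i\cdot}-G_{j\cdot}\|^2)$, where $f$ is differentiable at $2$, with $f'(2)\ne0$. Then REML is consistent.*

Theorem 7 of [9] assumes more than five moments and a completely monotone $f$. By Bernstein's theorem [12], such a function has the form $f(t)=\int_{[0,\infty)}e^{-st}\,d\nu(s)$ for a finite positive measure $\nu$. Thus $f'(2)<0$ unless $f$ is constant. A constant $f$ again falls under Proposition 3.

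## 3. Results

### 3.1. Standard Kernels

Theorem 2 covers the polynomial kernels $f(t)=(\kappa+t)^k$ with $\kappa>0$ and integer $k\ge1$. Theorem 3 covers the Gaussian kernels $f(t)=e^{-\kappa t}$ with $\kappa>0$. These matrices have an eigenvalue of order $n$. Proposition 1 is unaffected by it, whether or not $X$ contains an intercept.

### 3.2. Degenerate Kernels

**Proposition 3.** *Let $K$ be an inner-product kernel matrix, where $f$ is $C^2$ near $0$, is $C^1$ near $1$, and has $f'(0)=0$. Then no estimator of $\gamma_0$ based on $(y,G)$ is consistent at every $\theta_0\in(0,\infty)^2$.*

This includes the constant kernels and the quadratic kernel $f(t)=t^2$. Our results therefore establish the theorems of [9] for every kernel for which they are true. Proposition 3 plays no part in the consistency proof.

## 4. Discussion

The proofs in [5,6,9] first find a limiting spectral distribution and then study a limiting score or likelihood. The proof here computes neither limit. Monotonicity supplies the uniformity in $\theta$ that comes from compactness in [6] and from chaining in [7]. One conditional second moment replaces the spectral limit theorems. Differentiating toward $\theta_0$ also removes the need for a separate argument for $\hat\sigma_\epsilon^2$.

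Several of the individual devices are old. Locating roots through an inward-pointing score goes back at least to Aitchison and Silvey [13]. Lemma 1 uses an integral form of Abel summation. Conditioning on the span of some columns is familiar from work on smallest singular values [14], and treating standardization as a rank and Frobenius perturbation follows [5]. Our contribution is the global score bound of Lemma 1 and Proposition 1, together with the projection argument of Proposition 2.

Like [9], we assume a correctly specified Gaussian model and independent genotype entries. Proposition 1 uses nothing about the law of $G$, so an extension to linked SNPs would require only an eigenvalue count.

## Appendix A. Proofs of the Main Results

### Appendix A.1. Proof of Lemma 1

Let $S$ range over the nonempty initial and final segments of $\{1,\dots,m\}$. Write $x(S)=\sum_{i\in S}x_i$, and put

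$$
M=\max_S\big|x(S)-|S|\big|,\qquad T=1+\max_S\frac{|S|}{x(S)}.
$$

Kolmogorov's inequality, applied from each end, gives $M=O_p(\sqrt m)$. For an infinite i.i.d. $\chi_1^2$ sequence, the strong law gives $\sup_k k/(x_1+\dots+x_k)<\infty$ almost surely. Since reversing $x_1,\dots,x_m$ preserves their law, $T=O_p(1)$.

For $s=\pm1$ and $t>0$, monotonicity shows that $S_{s,t}=\{i:sd_i>t\}$ is empty or is one of these segments. Integrating term by term,

$$
\sum_i\{d_i^2x_i+d_i(x_i-1)\}=\sum_{s=\pm1}\int_0^\infty\Big[2t\,x(S_{s,t})+s\big(x(S_{s,t})-|S_{s,t}|\big)\Big]\,dt.
$$

For $t\ge T$, the integrand is at least $(2t-1)x(S_{s,t})-|S_{s,t}|\ge0$. For $t<T$, it is at least $2t|S_{s,t}|-(2t+1)M$. The total is therefore at least

$$
\sum_i\min(d_i^2,T^2)-2(T^2+T)M.
$$

Since $T\ge1$, we may take $Z_m=2(T^2+T)M$. □

### Appendix A.2. Proof of Lemma 2

By (3) and Markov's inequality, the expected number of bad indices is at most

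$$
n\cdot\frac{\mu n^{1/4}}p+n^2\cdot\frac{3\mu^2n^{1/2}}{p^2}=O(\sqrt n).
$$

Let $E_{ij}=F_{ij}$ if $i$ and $j$ are both good, and $E_{ij}=0$ otherwise. Then $F-E$ is supported on the bad rows and columns, so its rank is $O_p(\sqrt n)$. By (3) again, $\mathbb E\|E\|_F^2\le4\eta_n^2(3\mu n^2/p+n)=o(n)$. □

### Appendix A.3. Proof of Proposition 1

Fix $0<\rho<\sigma_{\epsilon0}^2$ and put $t_\pm=\alpha_n\pm c$. The linear map $\theta\mapsto(v_\theta(t_+),v_\theta(t_-))$ has bounded entries and determinant $2c$, so its inverse is bounded uniformly in $n$. Also, $v_\theta=v_{\theta_0}/(1+d_\theta)$. Hence there is an $\eta\in(0,1)$, independent of $n$, such that

$$
|d_\theta(t_+)|\le\eta\ \text{ and }\ |d_\theta(t_-)|\le\eta\quad\Longrightarrow\quad\|\theta-\theta_0\|<\rho.
$$

Suppose $N\ge1$, so that $t_\pm\in[\lambda_1,\lambda_m]$. Take any $\theta\in\Omega$ with $\|\theta-\theta_0\|\ge\rho$. Then $|d_\theta(t)|>\eta$ for $t=t_+$ or $t=t_-$.

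On $[\lambda_1,\lambda_m]$, the function $d_\theta$ is a ratio of affine functions with positive denominator, so it is monotone. Thus $|d_\theta|>\eta$ on all of $[\lambda_1,t]$ or on all of $[t,\lambda_m]$. Each of these intervals contains at least $N$ eigenvalues. By (2) and Lemma 1,

$$
2(\theta_0-\theta)^T\nabla\ell(\theta)\ge\eta^2N-Z_m.
$$

The right side does not depend on $\theta$, and it is positive with probability tending to one.

On that event, no such $\theta$ is stationary. As $\Theta$ is convex, no such $\theta$ maximizes $\ell$ on $\Theta$ either. Moreover, $\ell$ increases along the segment from $\theta$ toward $\theta_0$ until the distance to $\theta_0$ reaches $\rho$. Its maximum on the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\le\rho\}$ is therefore its maximum on $\Theta$. □

### Appendix A.4. Proof of Proposition 2

Write the negligible matrix as $R+E$, and put $Y=A^T(bH_W+E)A$. Then

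$$
B=\alpha_nI+Y+A^TRA,\qquad \|Y\|_F^2=O_p(n).
$$

The vectors $u_k=A^Tg_k$ are independent, with $\mathbb Eu_ku_k^T=I$ and $\|u_k\|\le\|g_k\|$.

For a nonrandom set $J\subseteq\{1,\dots,p\}$, let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $\{u_k:k\in J\}^\perp$. Then

$$
\operatorname{tr}(QA^TH_WA)=-\frac{\operatorname{tr}Q}{p}\sum_{k\in J}w_k+\frac1p\sum_{k\notin J}w_k\big(\|Qu_k\|^2-\operatorname{tr}Q\big).
$$

Given $(u_k)_{k\in J}$, the summands in the last term are independent and centered. By (3), that term has second moment at most $\mu n^2/p=O(n)$. Also, $|\operatorname{tr}(QA^TEA)|\le\sqrt m\,\|E\|_F=o_p(n)$. Therefore

$$
\operatorname{tr}(QY)=-\frac{b\operatorname{tr}Q}{p}\sum_{k\in J}w_k+o_p(n).\tag{A1}
$$

Taking $J=\varnothing$ gives $\operatorname{tr}Y=o_p(n)$. Now let $J$ consist of $\lfloor\min(m,p)/2\rfloor$ indices whose weights have the same sign. Then $\operatorname{tr}Q\ge m/2$, so the leading term of (A1) has absolute value at least $|b|\delta|J|m/(2p)$. This is at least $3cm$ for some constant $c>0$ and all large $n$. Thus, with probability tending to one, one of $\operatorname{tr}(QY)$ and $\operatorname{tr}((I-Q)Y)$ is at least $2cm$, and the other is at most $-2cm$.

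Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $Y$, and let $N_+=\#\{i:\nu_i\ge c\}$. In an eigenbasis of $Y$, the diagonal entries of any orthogonal projection lie in $[0,1]$. Together with the Cauchy–Schwarz inequality, this gives

$$
2cm\le\sum_i\max(\nu_i,0)\le cm+\sqrt{N_+}\,\|Y\|_F.
$$

So $N_+\ge c^2m^2/\|Y\|_F^2$, and the same bound holds for $-Y$. By the rank inequality,

$$
N\ge\frac{c^2m^2}{\|Y\|_F^2}-\operatorname{rank}R.
$$

Since $\|Y\|_F^2=O_p(n)$ and $\operatorname{rank}R=o_p(n)$, we have $n/N=O_p(1)$. Proposition 1 now applies. □

### Appendix A.5. Proofs of Theorem 1 and Corollary 1

With $\bar w=p^{-1}\sum_kw_k$, we have $p^{-1}GWG^T=\bar wI+H_W$. Theorem 1 follows from Proposition 2.

For the corollary, it suffices to show that standardization changes the kernel by a negligible matrix. Set $s_k^{-2}=0$ when $s_k=0$. The standardized kernel is $CK'C$, where

$$
C=I-\frac{\mathbf 1\mathbf 1^T}{n},\qquad K'=\frac1pGWG^T+\frac1p\sum_ke_kg_kg_k^T,\qquad e_k=w_k(s_k^{-2}-1).
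$$

The matrix $CK'C-K'$ has rank at most two.

We have $(n-1)s_k^2=\|g_k\|^2-n\bar g_k^2$, where $\|g_k\|^2$ has mean $n$ and variance at most $\mu n$, and $\mathbb E(n\bar g_k^2)=1$. Thus $\mathbb E|s_k^2-1|=O(n^{-1/2})$. By Markov's inequality, only $O_p(n^{3/4})$ columns have $|s_k^2-1|>n^{-1/4}$. Their terms in $p^{-1}\sum_ke_kg_kg_k^T$ have total rank $o_p(n)$.

The other columns have $|e_k|\le2n^{-1/4}$ for $n\ge16$. The sum $E$ of their terms satisfies

$$
\|E\|_F^2\le\frac{4n^{-1/2}}{p^2}\sum_{k,l=1}^p(g_k^Tg_l)^2=4n^{-1/2}\|I+D\|_F^2=o_p(n).\qquad\square
$$

### Appendix A.6. Proof of Theorem 2

Define $F$ by

$$
K=\{f(1)-f(0)\}I+f'(0)D+f(0)\mathbf 1\mathbf 1^T+F.
$$

Its entries are

$$
F_{ij}=f(D_{ij})-f(0)-f'(0)D_{ij}\quad(i\ne j),\qquad F_{ii}=f(1+D_{ii})-f(1)-f'(0)D_{ii}.
$$

Differentiability at $0$ and continuity at $1$ give the hypothesis of Lemma 2. Hence $f(0)\mathbf 1\mathbf 1^T+F$ is negligible, and Proposition 2 applies with $W=I$ and $b=f'(0)$. □

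### Appendix A.7. Proof of Theorem 3

For $i\ne j$, we have $K_{ij}=f(2+t_{ij})$ with $t_{ij}=D_{ii}+D_{jj}-2D_{ij}$. Let $\psi=(D_{11},\dots,D_{nn})^T$, and define $F$ by

$$
K=\{f(0)-f(2)\}I-2f'(2)D+\big[f(2)\mathbf 1\mathbf 1^T+f'(2)(\psi\mathbf 1^T+\mathbf 1\psi^T)\big]+F.
$$

Then $F_{ii}=0$, and $F_{ij}=f(2+t_{ij})-f(2)-f'(2)t_{ij}$ for $i\neq j$. For good $i,j$ we have $|t_{ij}|\le4n^{-1/8}$, so differentiability at $2$ gives the hypothesis of Lemma 2. The matrix in square brackets has rank at most two. Proposition 2 applies with $W=I$ and $b=-2f'(2)$. □

### Appendix A.8. Proof of Proposition 3

Choose $h,L>0$ such that $|f(t)-f(0)|\le Lt^2$ and $|f(1+t)-f(1)|\le L|t|$ for $|t|\le h$. By (3), the expected number of indices $i$ with $\max_j|D_{ij}|>h$ is $O(1)$.

Put $\alpha=f(1)-f(0)$. Let $E$ be the matrix $K-\alpha I-f(0)\mathbf 1\mathbf 1^T$ with the rows and columns of those indices set to zero. Then $K=\alpha I+R+E$, where $\operatorname{rank}R=O_p(1)$ and

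$$
\mathbb E\|E\|_F^2\le L^2\left(\frac{3\mu^2n^2}{p^2}+\frac{\mu n}{p}\right)=O(1).
$$

Let $\kappa_1,\dots,\kappa_n\ge0$ be the eigenvalues of $K$. By the rank inequality, $\#\{i:|\kappa_i-\alpha|>t\}$ exceeds the number of eigenvalues of $E$ outside $[-t,t]$ by at most $2\operatorname{rank}R$. Integrating against $2t\,dt$ on $[0,1]$ gives

$$
\sum_i\min\{(\kappa_i-\alpha)^2,1\}\le\|E\|_F^2+2\operatorname{rank}R=O_p(1).\tag{A2}
$$

In particular, $\alpha\ge0$.

Compare $\theta=(1,1+\alpha)$ and $\theta'=(2,1)$, with the same $\beta$. Their variance ratios are $1/(1+\alpha)\le1$ and $2$. On $[0,\infty)$, the function $r=v_\theta/v_{\theta'}$ takes values in $[1/2,1+\alpha]$ and satisfies $|r(\kappa)-1|\le|\kappa-\alpha|$. By (A2), the Kullback–Leibler divergence between the two laws of $y$ given $G$ is

$$
\mathrm{KL}=\frac12\sum_i\{r(\kappa_i)-1-\log r(\kappa_i)\}=O_p(1).
$$

The Bretagnolle–Huber inequality [15, Lemma 2.6] states that $P(S)+P'(S^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $S$. Apply it conditionally on $G$ and take expectations. For any estimator $\hat\gamma$,

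$$
\mathbb P_\theta(\hat\gamma>3/2)+\mathbb P_{\theta'}(\hat\gamma\le3/2)\ge\tfrac12\,\mathbb Ee^{-\mathrm{KL}}.
$$

The right side is bounded away from zero, so $\hat\gamma$ is inconsistent at $\theta$ or at $\theta'$. □

## References

1. Yang, J.; Benyamin, B.; McEvoy, B.P.; et al. Common SNPs explain a large proportion of the heritability for human height. *Nat. Genet.* **2010**, *42*, 565–569.
2. Liu, D.; Lin, X.; Ghosh, D. Semiparametric regression of multidimensional genetic pathway data: Least-squares kernel machines and linear mixed models. *Biometrics* **2007**, *63*, 1079–1088.
3. Jiang, J. REML estimation: Asymptotic behavior and related topics. *Ann. Stat.* **1996**, *24*, 255–286.
4. Jiang, J. Wald consistency and the method of sieves in REML estimation. *Ann. Stat.* **1997**, *25*, 1781–1803.
5. Jiang, J.; Li, C.; Paul, D.; Yang, C.; Zhao, H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Stat.* **2016**, *44*, 2127–2160.
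6. Bonnet, A.; Gassiat, E.; Lévy-Leduc, C. Heritability estimation in high dimensional sparse linear mixed models. *Electron. J. Stat.* **2015**, *9*, 2099–2129.
7. Dicker, L.H.; Erdogdu, M.A. Flexible results for quadratic forms with applications to variance components estimation. *Ann. Stat.* **2017**, *45*, 386–414.
8. Wang, J.; Lin, X. Heritability estimation using genetic similarity representation. *arXiv* **2026**, arXiv:2609.06392.
9. Shen, X.; Lu, Q. Consistency of restricted maximum likelihood estimators in high-dimensional kernel linear mixed-effects models with applications in estimating genetic heritability. *Mathematics* **2025**, *13*, 2363.
10. El Karoui, N. The spectrum of kernel random matrices. *Ann. Stat.* **2010**, *38*, 1–50.
11. Do, Y.; Vu, V. The spectrum of random kernel matrices: Universality results for rough and varying kernels. *Random Matrices Theory Appl.* **2013**, *2*, 1350005.
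12. Widder, D.V. *The Laplace Transform*; Princeton University Press: Princeton, NJ, USA, 1941.
13. Aitchison, J.; Silvey, S.D. Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Stat.* **1958**, *29*, 813–828.
14. Rudelson, M.; Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **2008**, *218*, 600–633.
15. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
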